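# Step Length Adaptation on Nested Ridges: Tight Bounds for Mutation-Only Strategies in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Evolution strategies that adapt a single step length are slow on narrow ridges. This paper asks how much of that slowness is inevitable. It considers all strategies that generate every point by isotropic Gaussian mutation of an earlier one and that choose parents and mutation strengths from noise-free objective function values alone. Recombination and search paths are thus excluded. In any fixed dimension $N$, and given a bound on the distance from a minimiser, the best such strategy needs $\Theta(\log^N(1/\varepsilon))$ evaluations in the worst case to minimise a Lipschitz convex function to accuracy $\varepsilon$. The bound is attained, with no assumption on smoothness or conditioning, by a hierarchically organised strategy that has $N$ levels, uses only comparisons, and stores $2N$ points. The lower bound is proved on nested ridge functions, which include convex quadratics. It rules out costs polynomial in $N$ and $\log(1/\varepsilon)$. Strategies of the same kind that store fewer than $\lfloor N/3\rfloor$ points need a power of $1/\varepsilon$.

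**Keywords**

Evolution strategies, step length adaptation, hierarchically organised strategies, ridge functions, black-box complexity.

## 1 Introduction

On a narrow ridge, the mutations that are long enough to make useful progress almost always produce poor offspring. Two remedies have been proposed. One is to give up isotropy and learn a covariance matrix (Hansen and Ostermeier, 2001; Whitley et al., 2004). The other is to organise strategies hierarchically, so that selection takes place only after a period of isolation (Herdy, 1992; Rechenberg, 1994).

Arnold and MacLeod (2006) compare four step length adaptation mechanisms on ridge functions and find a two-level hierarchy to be the most promising. They remark that further levels could be added indefinitely, and they single out isotropy as the main limitation of the strategies they study. This raises three questions. How fast can a strategy be if it adapts nothing but a step length? Do hierarchies reach that limit? And does anything depend on having more than two levels?

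Earlier analyses mostly concern particular strategies. Beyer and Hellwig (2012) and Hellwig and Beyer (2016) study two-level hierarchies on sharp ridges and ellipsoids, using mean value approximations. Jägersküpper (2006) proves that the $(1+1)$-ES needs $\Theta(N\kappa)$ evaluations to halve the value of certain quadratics with condition number $\kappa$. Morinaga et al. (2021) bound its convergence rate on more general quadratics in terms of the Hessian's spectrum. For nonsmooth convex functions, the standard guarantees for Gaussian random search are polynomial in $1/\varepsilon$ (Nesterov and Spokoiny, 2017). The general lower bound of Jägersküpper (2008) for isotropic sampling is linear in $N$ and does not reflect conditioning.

This paper answers the three questions for the class of mutation-only strategies defined in Section 2.1. Consider convex functions with Lipschitz constant 1 and a minimiser within unit distance of the start. The task is to get within $\varepsilon$ of the minimal value with probability at least $1/2$. For fixed $N$ and $\varepsilon\to0$, the following hold.

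1. Every strategy in the class needs $\Omega(\log^N(1/\varepsilon))$ evaluations in the worst case, even with exact function values and an unlimited archive (Theorem 1).
2. If it stores fewer than $\lfloor N/3\rfloor$ points, it needs $\varepsilon^{-\Omega(1)}$ evaluations (Theorem 2).
3. A hierarchy with $N$ levels needs only $O(\log^N(1/\varepsilon))$ evaluations on every such function (Theorem 3).

All implied constants depend on $N$. No mean value approximations are made.

Several ideas have precedents. Following a long step by a local descent goes back to the ravine method of Gelfand and Tsetlin (1961). Kelner et al. (2022) interleave long and short gradient steps recursively on orthogonal sums of smooth, strongly convex functions, and products of logarithms occur in their upper and lower bounds. Blanchard et al. (2023) obtain a bound of order $\log^N(1/\varepsilon)$ for a memory-constrained cutting plane method that recurses over coordinates. Those methods use directional information, which is unavailable here. The model below is a continuous analogue, restricted to Gaussian mutations, of the unary unbiased model of Lehre and Witt (2012).

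Section 2 introduces the strategies and test functions and develops the tools for the lower bounds. Sections 3, 4 and 5 treat strategies with unlimited memory, strategies with small memory, and hierarchically organised strategies. Section 6 compares the results and discusses their limitations.

## 2 Preliminaries

After defining the strategies and the test functions, this section replaces the latter by functions in which steep directions hide flat ones completely. It then bounds what a strategy can gain each time it gets to see a hidden direction. The task is minimisation throughout.

### 2.1 Isotropic Strategies

An *isotropic strategy* with a budget of $T$ evaluations starts from $\mathbf x_0\in\mathbb R^N$ and generates
$$\mathbf x_t=\mathbf x_{i(t)}+\sigma_t\mathbf z_t,\qquad t=1,\dots,T-1,$$
where the $\mathbf z_t$ are independent standard normal vectors. The parent index $i(t)<t$ and the mutation strength $\sigma_t>0$ are arbitrary measurable functions of $f(\mathbf x_0),\dots,f(\mathbf x_{t-1})$ and an independent random seed.

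The strategy has *memory* $k$ if parents must be taken from a store of at most $k$ points. After each evaluation, it decides from the same information which of the stored points and the new point to keep. A discarded point is lost, but function values may be remembered indefinitely.

The class contains plus and comma strategies without recombination, with success rules or mutative self-adaptation, and with any use of restarts, archives or isolation. It does not contain the $(\mu/\mu,\lambda)$-ES with $\mu>1$, cumulative step length adaptation, or two-point adaptation, as these compute with mutation vectors.

### 2.2 The Nested Ridge Function Class

Let $N=mK$. Split $\mathbf x$ into $K$ blocks $\mathbf x^{(j)}\in\mathbb R^m$ and write $R_j=\|\mathbf x^{(j)}\|$. For $a>1$ and topology parameter $\alpha\ge1$, define
$$f(\mathbf x)=\sum_{j=1}^K F_j,\qquad F_j=(a^{j-1}R_j)^\alpha. \tag{1}$$
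The function is convex. The subspace $R_K=0$ is a ridge, within which $R_{K-1}=0$ is another ridge, and so on. For $\alpha=1$ the ridges are sharp. For $\alpha=2$ the function is quadratic with condition number $\kappa=a^{2(K-1)}$, and if also $m=1$ it is the usual ellipsoid.

Runs start at a point with all $R_j=1$. A run *succeeds* if it generates a point with $f\le a^{-\alpha}$. Put
$$b=a^{1/(5K)}.$$
Theorems 1 and 2 are trivial unless
$$b\ge30N^2T, \tag{2}$$
so Eq. (2) is assumed in the rest of this section and in their proofs.

### 2.3 Masking

Exact values of $f$ carry a trace of every block. That trace can be removed by a change of coordinates which Gaussian mutations barely notice. Taking an empty maximum to be zero, let
$$g_j=\sum_{l\le j}\Bigl(F_l-\frac1b\max_{l<i\le j}F_i\Bigr)^+,\qquad g=g_K. \tag{3}$$

**Lemma 1** *There is a point $\mathbf x_0'$ with all $R_j\in[1,2]$ for which the following holds. The probability that a strategy succeeds on $f$ exceeds by at most $21N^2T/b$ the probability that, run on $g$ from $\mathbf x_0'$, it generates a point with all $R_j\le2/a$.*

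*Proof.* Let $e_j=F_j-(g_j-g_{j-1})$. With $M_l=\max_{l<i<j}F_i$,
$$e_j=\sum_{l<j}\Bigl[(F_l-M_l/b)^+-(F_l-\max(M_l,F_j)/b)^+\Bigr].$$
Thus $0\le e_j\le KF_j/b$ and, almost everywhere, $0\le\partial e_j/\partial F_j\le K/b$. For $i<j$ we have $|\partial e_j/\partial F_i|\le1+K/b\le2$, and this derivative vanishes where $F_i>F_j$.

Define $\Phi$ by
$$\Phi(\mathbf x)^{(j)}=(1-e_j/F_j)^{1/\alpha}\,\mathbf x^{(j)},$$
with value zero if $R_j=0$. Then $F_j\circ\Phi=g_j-g_{j-1}$, so $f\circ\Phi=g$. Each block is scaled by a factor in $[1/2,1]$.

The Jacobian of $\Phi-\mathrm{id}$ is block triangular. We have $\|\nabla F_i\|=\alpha F_i/R_i$, and $(1-q)^{1/\alpha}$ has slope at most $2/\alpha$ in modulus for $0\le q\le1/2$. Hence the diagonal blocks have norm at most $3K/b$. Block $(j,i)$ with $i<j$ vanishes unless $F_i\le F_j$, and then its norm is at most
$$4\,\frac{R_jF_i}{R_iF_j}=4a^{i-j}(F_i/F_j)^{1-1/\alpha}\le\frac4b.$$
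The map $\Phi$ is continuous, and it is locally Lipschitz off the subspaces $R_j=0$. It follows that $\Phi-\mathrm{id}$ has Lipschitz constant at most $\eta=7K/b<1/2$. In particular, $\Phi$ is a bijection. Let $\mathbf x_0'=\Phi^{-1}(\mathbf x_0)$.

For given $\mathbf x$ and $\sigma$, put $S(\mathbf z)=(\Phi(\mathbf x+\sigma\mathbf z)-\Phi(\mathbf x))/\sigma$. Then $\|S(\mathbf z)\|\le(1+\eta)\|\mathbf z\|$ and $|\det DS|\ge1-N\eta$. By a change of variables, the total variation distance between the laws of a standard normal $\mathbf z$ and of $S(\mathbf z)$ is
$$\mathrm E\Bigl[\Bigl(1-\mathrm e^{(\|\mathbf z\|^2-\|S(\mathbf z)\|^2)/2}\,|\det DS(\mathbf z)|\Bigr)^+\Bigr]\le\frac{2\eta+\eta^2}{2}N+N\eta\le3N\eta.$$
The two runs can therefore be coupled step by step so that, except with probability $3N\eta T\le21N^2T/b$, the run on $f$ is the image under $\Phi$ of the run on $g$. Finally, $f(\Phi(\mathbf x))\le a^{-\alpha}$ implies $R_j(\mathbf x)\le2/a$ for all $j$. ∎

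### 2.4 Disclosure of Distances

Consider the run on $g$. Its points are the nodes of a growing family tree, whose edges are labelled with mutation strengths. Define the scales
$$\theta_j=b^{-4j},\qquad\tau_j=b^2\theta_j,\qquad u_j=b^3\theta_j=\theta_{j-1}/b.$$
For $0\le j\le K$, a *$j$-cluster* is a component of the tree after the edges with $\sigma>\theta_j$ have been deleted. Clusters grow but never merge, and every $j$-cluster lies within a $(j-1)$-cluster. A node is *$j$-clean* if $R_i\le\tau_i$ for all $i>j$. Every node is $K$-clean. As $2/a\le\tau_j$ for all $j$, it suffices to bound the probability of generating a $0$-clean node.

Imagine a referee who discloses some of the distances $R_j$. For $j\ge1$, each $j$-cluster is *closed* until the referee *opens* it. From then on, $R_j$ is disclosed for all of its present and future nodes. When $j$ is fixed, a node is called open or closed according to the state of its $j$-cluster. The closed nodes of a $(j-1)$-cluster $\Gamma$ fall into connected components. The open nodes of $\Gamma$ adjacent to such a component are its *anchors*.

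When a node $\mathbf x$ is created, the referee applies two rules.

1. **Free openings.** If $\mathbf x$ is the first node of a $0$-cluster, its $j$-cluster is opened for every $j$. If moreover $R_j(\mathbf x)>2b$, all later $j$-clusters in this $0$-cluster are opened as soon as they are created.
2. **Paid openings.** For $j=K,\dots,1$ in turn, suppose that $\mathbf x$ is $j$-clean and closed. If its component has two anchors, the referee first opens the $j$-cluster of the median of $\mathbf x$ and the anchors, which is the node common to the three paths between them. Then the $j$-cluster of $\mathbf x$ is opened if it is still closed.

The node through which a paid opening takes place, the median or $\mathbf x$, is its *representative*. Its distance is disclosed before those of the rest of its cluster. By downward induction on $j$, whether $\mathbf x$ is $j$-clean can always be decided from values already disclosed.

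No component ever has more than two anchors. Creating a node gives no existing component a new anchor, and a newly created component has at most one. A paid opening splits a component into parts that gain one anchor each. If there were two anchors, opening the median's cluster leaves no part adjacent to both, and the part containing $\mathbf x$, if any, is adjacent to neither.

Now modify the run by reporting to the strategy the value of Eq. (3) with all undisclosed $F_l$ set to zero. In this modified run, let $\mathcal E$ be the event that $\sum_t\|\mathbf z_t\|\le b$ and that the first node of every $0$-cluster has all $R_j\ge1/b$. Such a node is either the start or the result of a mutation with $\sigma>1$. By Markov's inequality and the bound on the normal density,
$$\Pr[\mathcal E^c]\le T\sqrt N/b+TK/b\le2NT/b. \tag{4}$$
On $\mathcal E$, a $j$-cluster has diameter at most $b\theta_j$. This has three consequences.

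- **(E1)** Within a $j$-cluster, $R_j$ varies by at most $\tau_j/b$.
- **(E2)** In a freely opened $j$-cluster, $R_j\ge u_j-\tau_j/b>2\tau_j$.
- **(E3)** Every undisclosed distance is at most $3b$.

On $\mathcal E$ the modified run coincides with the true run on $g$. Indeed, suppose that $R_l(\mathbf x)$ is undisclosed. Then there is a largest $j$ with $R_j(\mathbf x)>\tau_j$. It exceeds $l$, and $R_j(\mathbf x)$ is disclosed. By (E3) and $a\ge3b^2/\tau_j$ we have $F_l\le F_j/b$. Setting $F_l$ to zero thus changes neither its own term in $g$ nor any of the maxima.

From now on, only the modified run is considered.

### 2.5 Effect of a Single Disclosure

The next lemma says that a newly disclosed distance cannot be made much smaller than that of an anchor, except by luck.

Its proof uses the continuous FKG inequality (Karlin and Rinott, 1980). If a probability density $p$ on $(0,\infty)^n$ satisfies $p(\mathbf r\vee\mathbf r')p(\mathbf r\wedge\mathbf r')\ge p(\mathbf r)p(\mathbf r')$, where $\vee$ and $\wedge$ are the componentwise maximum and minimum, then any two nondecreasing functions have nonnegative covariance under $p$ whenever it exists.

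**Lemma 2** *Consider a paid opening for block $j$ whose representative $\mathbf w$ lies in a component with $\nu\le2$ anchors. Given the seed and all earlier disclosures, $R_j(\mathbf w)$ stochastically dominates $\|\boldsymbol\mu+s\boldsymbol\xi\|$, where $\boldsymbol\xi$ is standard normal in $\mathbb R^m$ and at least one of the following holds:*

- *$s\ge u_j$;*
- *$\nu\ge1$ and $\|\boldsymbol\mu\|\ge(1/\nu-4/b)R_j(\mathbf y)$ for an anchor $\mathbf y$.*

*Proof.* Let $W$ be the component, and regard an edge with mutation strength $\sigma$ as a resistor of resistance $\sigma^2$. An edge leaving $W$ either leads to an anchor or has $\sigma>\theta_{j-1}$. Call the latter edges *long*. Their total conductance $\Lambda$ satisfies
$$\Lambda\le T/\theta_{j-1}^2\le1/(bu_j^2). \tag{5}$$
If $\nu\ge1$, let $\mathbf y$ be the anchor whose path to $\mathbf w$ has the least resistance, and let $d$ be that resistance.

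All choices made by the strategy and the referee are functions of the seed and of disclosed values. The conditional law of the points is therefore the same as if the tree and the list of disclosed quantities had been fixed in advance. Condition in addition on $R_j$ at all nodes outside $W$, which include the start. The distances $r_v=R_j(v)$, $v\in W$, then have a density proportional to
$$\prod_{v\in W}r_v^{m-1}\prod_{vv'}\exp\Bigl(-\frac{r_v^2+r_{v'}^2}{2\sigma_{vv'}^2}\Bigr)\,\chi\Bigl(\frac{r_vr_{v'}}{\sigma_{vv'}^2}\Bigr). \tag{6}$$
The second product runs over the edges that meet $W$, and $\chi(t)$ is the mean of $\mathrm e^{t\omega_1}$ over unit vectors $\boldsymbol\omega\in\mathbb R^m$.

The power series of $\chi$ has nonnegative coefficients, so both $\chi(t)$ and $t\chi'(t)/\chi(t)$ are nondecreasing for $t\ge0$. The latter fact makes the mixed second derivatives of the logarithm of Eq. (6) nonnegative, which gives the FKG condition.

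Obtain a reference law by setting all distances outside $W$ to zero, except that of $\mathbf y$. The density of Eq. (6) relative to the reference law is a product of factors $\chi$, up to a constant, and hence nondecreasing. By the FKG inequality, $r_{\mathbf w}$ is stochastically at least as large under Eq. (6) as under the reference law.

The reference law is that of the norms of a Gaussian field on $W$ whose boundary values are a fixed vector of length $R_j(\mathbf y)$ at $\mathbf y$ and zero elsewhere. The field's value at $\mathbf w$ is $\boldsymbol\mu+s\boldsymbol\xi$, with $s^2=G(\mathbf w,\mathbf w)$ and $\|\boldsymbol\mu\|=h(\mathbf w)R_j(\mathbf y)$. Here $G$ is the inverse of the network's Dirichlet Laplacian on $W$, and $h$ is the voltage when $\mathbf y$ is held at one and the rest of the boundary at zero. If $\nu=0$, then $\boldsymbol\mu=\mathbf 0$ and the effective resistance $s^2$ is at least $1/\Lambda\ge u_j^2$.

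For $\nu\ge1$, let $G_0$ and $h_0$ be the same quantities with the long edges removed. As the network is a tree,
$$d/2\le G_0(\mathbf w,\mathbf w)\le d,\qquad h_0(\mathbf w)\ge1/\nu.$$
Let $L$ be the diagonal matrix holding the conductance of the long edges at each node, so that $\operatorname{tr}L=\Lambda$. Then $h=h_0-G_0Lh$ and $G=G_0-G_0LG$. By the maximum principle, $0\le h\le1$, and every entry of $G$ or $G_0$ lies between zero and the diagonal entry of its row. Hence
$$h(\mathbf w)\ge1/\nu-\Lambda d,\qquad1/s^2\le2/d+\Lambda.$$
By Eq. (5), $d\le4u_j^2$ implies $h(\mathbf w)\ge1/\nu-4/b$, and $d>4u_j^2$ implies $s\ge u_j$. Neither $s$ nor $\|\boldsymbol\mu\|$ depends on the additional conditioning, which can therefore be removed. ∎

## 3 Strategies with Unlimited Memory

A mutation that is long enough to matter for one block undoes the optimisation of all steeper blocks. Its merit cannot be judged until those blocks have been optimised again. The costs of the blocks thus multiply, and this section shows that no archive or adaptation rule can prevent it.

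**Theorem 1** *Let $m=1$, $K=N$, $\alpha\ge1$, and $b=a^{1/(5N)}\ge2\mathrm e^{16}$. Every isotropic strategy succeeds on the function in Eq. (1) within $T$ evaluations with probability at most*
$$T\Bigl(\frac8{\ln(b/2)}\Bigr)^N+\frac{30N^2T^2}b.$$

*Proof.* Let $n_j$ be the number of $j$-clusters that contain a $j$-clean node at the end of the run. Then $n_K\le T$, and there are at most $2n_j$ paid openings for block $j$.

Fix $j\ge1$. The *record* $\varrho_\Gamma$ of a $(j-1)$-cluster $\Gamma$ is the minimum of $u_j$ and the distances $R_j$ of the representatives disclosed in $\Gamma$ so far. Call a paid opening in $\Gamma$ *regular* if all anchors of its component have $R_j\ge\varrho_\Gamma/2$. This is known before the opening takes place. The *gain* of the opening is the amount by which it decreases $\ln\varrho_\Gamma$.

For a regular opening, Lemma 2 applies with $\max(|\mu|,s)\ge\varrho_\Gamma/8$. A normal variable with $\max(|\mu|,s)\ge c$ has density at most $1/(2c)$ on $[-c/2,c/2]$. For every $x>0$ it therefore lies in $[-x,x]$ with probability at most $2x/c$. The gain thus exceeds $t$ with conditional probability at most $16\mathrm e^{-t}$, and its conditional mean is at most $1+\ln16<4$. The expected total gain of all regular openings for block $j$ is consequently at most $8\,\mathrm E[n_j]$.

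Suppose that $\mathcal E$ holds and that $\Gamma$ contains a $(j-1)$-clean node. That node is open and has $R_j\le\tau_j$. By (E2) its opening was paid, and by (E1) the representative has $R_j\le2\tau_j$. So the record of $\Gamma$ falls from $u_j$ to at most $2\tau_j$. As long as it exceeds $2\tau_j$, (E1) and (E2) show that all open nodes of $\Gamma$ have $R_j\ge\varrho_\Gamma/2$, so the next opening is regular. The regular openings in $\Gamma$ therefore gain at least $\ln(u_j/(2\tau_j))=\ln(b/2)$ in total.

Put $q=8/\ln(b/2)\le1/2$. Summing over $\Gamma$ and using Eq. (4) yields
$$\mathrm E[n_{j-1}]\le q\,\mathrm E[n_j]+2NT^2/b.$$
Hence $\mathrm E[n_0]\le q^NT+4NT^2/b$, which bounds the probability of a $0$-clean node. Adding the error terms from Eq. (4) and Lemma 1 completes the proof. ∎

Success with probability at least $1/2$ thus requires
$$T\ge\min\Bigl\{\frac14\Bigl(\frac{\ln(b/2)}8\Bigr)^N,\ \frac{\sqrt b}{11N}\Bigr\}. \tag{7}$$
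For fixed $N$ and large $a$, the first term is the smaller one. On the ellipsoid with $N\ge2$ the cost is then $\Omega(\log^N\kappa)$.

For $\alpha=1$, the function $f(\sqrt N\mathbf x)/(2\sqrt Na^{N-1})$ has Lipschitz constant at most 1, and its minimiser is at unit distance from the rescaled start. Success means reaching accuracy $\varepsilon=a^{-N}/(2\sqrt N)$. This gives the bound $\Omega(\log^N(1/\varepsilon))$.

Eq. (7) also applies when $N$ grows. For $N\ge2$ and $b=2\mathrm e^{8N^2}$ it gives $T\ge N^{2N}/4$, while $\ln\kappa$ and $\ln(1/\varepsilon)$ are $O(N^4)$. No isotropic strategy therefore has a cost polynomial in $N$, $\log\kappa$ and $\log(1/\varepsilon)$, even on convex quadratics. Algorithms that may place their points freely minimise convex functions with a number of evaluations polynomial in $N$ and $\log(1/\varepsilon)$ (Protasov, 1996).

## 4 Strategies with Small Memory

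To profit from judging a mutation, a strategy must have kept a point to return to if the verdict is negative. Without such a point, the block in question essentially performs a random walk, which in three dimensions is unlikely to come close to the origin. One stored point is therefore needed for each block.

**Theorem 2** *Let $m=3$, $N=3K$, $K\ge2$, $\alpha\ge1$, and $b=a^{1/(5K)}$. Every isotropic strategy with memory $K-1$ succeeds on the function in Eq. (1) within $T$ evaluations with probability at most $30N^2T/b$.*

*Proof.* Fix $j\ge1$, and assign to every $(j-1)$-cluster $\Gamma$ the value $V_\Gamma=1/u_j$ when it is created. Call a paid opening in $\Gamma$ *plain* if its component has no anchor, or if it has exactly one and that anchor has $R_j\ge(1-1/b)/V_\Gamma$. At a plain opening with representative $\mathbf w$, replace $V_\Gamma$ by $1/R_j(\mathbf w)$.

In $\mathbb R^3$, Newton's theorem on spherically symmetric potentials gives
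$$\mathrm E\bigl[\|\boldsymbol\mu+s\boldsymbol\xi\|^{-1}\bigr]=\mathrm E\bigl[\max(\|\boldsymbol\mu\|,s\|\boldsymbol\xi\|)^{-1}\bigr]\le\min(1/\|\boldsymbol\mu\|,1/s).$$
By Lemma 2 and $b\ge30$, the new value of $V_\Gamma$ has conditional mean at most $(1+6/b)V_\Gamma+1/u_j$.

The sum $V=\sum_\Gamma V_\Gamma$ starts at zero and changes at most $2T$ times, counting creations and openings. Let $V_n$ be its value after $n$ changes, or its final value if there are fewer. Then
$$(1+6/b)^{2T-n}\bigl(V_n+(2T-n)/u_j\bigr),\qquad0\le n\le2T,$$
is a nonnegative supermartingale. By the maximal inequality and Eq. (2),
$$\Pr\Bigl[\max_nV_n\ge\frac1{2\tau_j}\Bigr]\le2\tau_j\,\mathrm e^{12T/b}\,\frac{2T}{u_j}\le\frac{6T}b. \tag{8}$$

Assume now that $\mathcal E$ holds and that the event in Eq. (8) occurs for no $j$. Every representative of a plain opening then has $R_j>2\tau_j$. We prove the following claim by downward induction on $j$.

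*A $j$-cluster receives a $j$-clean node only if at some earlier time $K-j$ of its nodes were stored simultaneously.*

For $j=K$ there is nothing to prove. Assume the claim for $j$. Suppose that a $(j-1)$-cluster $\Gamma$ receives a $(j-1)$-clean node $\mathbf x$ although it has never had more than $K-j$ nodes stored at once. Consider the run up to and including the referee's treatment of $\mathbf x$. As $R_j(\mathbf x)\le\tau_j$, (E2) rules out that all $j$-clusters in $\Gamma$ are opened freely. The only one that can be is that of the first node of $\Gamma$.

Let $C_1,C_2,\dots$ be the $j$-clusters in $\Gamma$ that receive a $j$-clean node, in the order in which they first do so. If $j=K$, no node of $\Gamma$ has been stored, so $\Gamma=C_1=\{\mathbf x\}$. If $j<K$, the induction hypothesis shows that before $C_i$ received its $j$-clean node, it at one time contained all stored nodes of $\Gamma$. Every node of $\Gamma$ created after that time descends from a node of $C_i$. In particular, $C_{i+1}$ descends from $C_i$.

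It follows inductively that whenever some $C_i$ is about to be opened by the second rule, all open $j$-clusters of $\Gamma$ meet the path to $C_i$ from the first node of $\Gamma$, in the order of their opening. The component of $C_i$ thus has either no anchor or a single one, which lies in the most recently opened cluster. No median is used. By (E1), (E2), and the bound $R_j>2\tau_j$ for the preceding representative if there is one, the opening is plain.

All open nodes of $\Gamma$ therefore have $R_j>\tau_j$. But $\mathbf x$ is open and has $R_j(\mathbf x)\le\tau_j$. This contradiction proves the claim for $j-1$.

For $j=0$, the claim shows that a $0$-clean node requires $K$ stored points, which the strategy does not have. By Lemma 1 and Eqs. (4) and (8), the success probability is at most $(21N^2+2N+6K)T/b\le30N^2T/b$. ∎

For $\alpha=2$, success with probability at least $1/2$ requires
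$$T\ge\frac{\kappa^{1/(10K(K-1))}}{60N^2}.$$
For any $N\ge6$, take $\alpha=1$ and $K=\lfloor N/3\rfloor$, add up to two variables on which $f$ does not depend, and rescale as in Section 3. This gives the bound $\varepsilon^{-\Omega(1)}$ stated in the introduction.

A hierarchy of $h$ single-parent strategies can be run with memory $2h$, since each level needs only its parent and its best offspring so far. In dimension $6h+3$ it therefore needs a power of the condition number on some quadratics. This is true whatever its offspring numbers, its isolation periods, and its fitness-based step length rules.

## 5 Hierarchically Organised Strategies

The hierarchies of Herdy (1992) and of Arnold and MacLeod (2006) use the upper level to vary the mutation strength of the lower one. In the strategy below, every level mutates the search point itself, and the levels beneath it repair the offspring before it is judged. Each level adapts its own mutation strength by a success rule of the kind introduced by Rechenberg (1973).

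### 5.1 Algorithm

Level $k\in\{1,\dots,N\}$ has an offspring number $\lambda_k$, a step ratio $\delta_k$, and a target success rate $p_k$. All levels use isolation periods of the same length $\gamma$.

A run of level $0$ from $(\mathbf x,s)$ returns $\mathbf x$. A run of level $k\ge1$ from $(\mathbf x,s)$ sets $\sigma=s$, performs the following steps for $t=1,\dots,\gamma$, and returns $\mathbf x$.

1. For $i=1,\dots,\lambda_k$, evaluate a mutant $\mathbf x+\sigma\mathbf z^{(i)}$. Let the offspring $\mathbf y^{(i)}$ be the result of an independent run of level $k-1$ from $(\mathbf x+\sigma\mathbf z^{(i)},\delta_k\sigma)$.
2. If at least $p_k\lambda_k$ offspring are strictly better than $\mathbf x$, double $\sigma$. Otherwise halve it.
3. Set $\sigma\leftarrow\min(\sigma,s2^{-t/4})$.
4. Replace $\mathbf x$ by the best of $\mathbf x$ and the offspring.

A run of level $N$ is an isotropic strategy with memory $2N$. It uses only comparisons and makes at most $\prod_{k=1}^N(2\gamma\lambda_k)$ evaluations.

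### 5.2 Analysis

A *disc of codimension $k$* is a closed ball within an affine subspace of dimension $N-k$. The plan is to show that level $k$ can find any good disc of codimension $k$ near its start.

The mechanism is a gap between two success rates. Where the current sublevel set is thick compared with $\sigma$, convexity provides better discs of codimension $k-1$. The lower levels find them at a rate of order $\delta_k^{k-1}$. Where the sublevel set is thin, the success rate is at most of order $\delta_k^k$. A target rate between the two makes $\sigma$ track the thickness.

The potential function used below is of the type introduced by Akimoto et al. (2018). Occasional errors are absorbed as in noisy binary search (Feige et al., 1994).

**Lemma 3** *There are parameters $\lambda_k,\delta_k,p_k$ and constants $A_k,B_k\ge1$, depending only on $N$ and $k$, with the following property for $0\le k\le N$. Let $f:\mathbb R^N\to\mathbb R$ be convex, $s>0$, and $\gamma\ge1$. Let $D$ be a disc of codimension $k$ and radius $A_ks$ whose centre $\mathbf o$ is within distance $s$ of $\mathbf x$. Suppose that $f\le v$ at all points within distance $r=B_ks2^{-\gamma/4}$ of $D$. Then a run of level $k$ from $(\mathbf x,s)$ returns a point with $f\le v$ with probability at least $1/2$.*

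*Proof.* For $k=0$, take $A_0=B_0=1$. Let $k\ge1$, assume the lemma for $k-1$, and write $A=A_{k-1}$ and $B=B_{k-1}$. Drop the index $k$ from the parameters. Put $\Delta=8A\delta$ and require $\Delta\le1/8$. Let $P$ be the affine hull of $D$, and let $\pi$ be the orthogonal projection onto $P$.

*Displacement.* Draw all mutation vectors in advance, for infinitely many generations on each level. Set $Z_0=0$ and
$$Z_k=\sum_{t\ge1}2^{-(t-1)/4}\max_{i\le\lambda}\bigl(\|\mathbf z^{(t,i)}\|+\delta Z_{k-1}^{(t,i)}\bigr),$$
where the superscripts refer to offspring $i$ of generation $t$. By step 3, all search points and offspring of the run lie within $sZ_k$ of its start. The law of $Z_k$ does not depend on $f$, $s$ or $\gamma$. By Minkowski's inequality, all its moments are finite.

*Two estimates for one offspring.* Let $\mathbf y$ be an offspring generated from the state $(\mathbf x,\sigma)$. Suppose that $D'$ is a disc of codimension $k-1$ and radius $\ell\sigma$, with $2A\delta\le\ell\le1/4$, centred within $3\sigma$ of $\mathbf x$. Suppose also that $f\le v'$ within distance $B\sigma2^{-\gamma/4}$ of $D'$.

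If the mutant lands within $\delta\sigma$ of the concentric disc of half the radius, the induction hypothesis applies to a subdisc of $D'$ of radius $A\delta\sigma$. The corresponding mutation vectors have norm at most 4, and they fill a volume of order at least $\ell^{N-k+1}\delta^{k-1}$. For some $c\in(0,1)$ depending only on $N$, therefore,
$$\Pr[f(\mathbf y)\le v']\ge c\,\ell^{N-k+1}\delta^{k-1}. \tag{9}$$

On the other hand, $\mathbf y$ is within $\delta\sigma Z_{k-1}$ of the mutant, and $Z_{k-1}$ is independent of the mutation. A standard normal vector in $\mathbb R^k$ lies in a given ball of radius $\rho$ with probability at most $\rho^k$. Hence
$$\Pr[\operatorname{dist}(\mathbf y,P)\le4\Delta\sigma]\le\delta^k\,\mathrm E\bigl[(32A+Z_{k-1})^k\bigr]. \tag{10}$$

*Choice of constants.* Put $p=c\,4^{-N}\delta^{k-1}/2$. Choose $\delta$ so small that the right hand side of Eq. (10) is at most $p/2$. Then choose $\lambda$ so large that, in $\lambda$ independent trials, each of the following statements fails with probability at most $10^{-4}$:

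- an event of probability at least $2p$ occurs at least $p\lambda$ times;
- an event of probability at most $p/2$ occurs fewer than $p\lambda$ times;
- an event of probability at least $c\delta^N$ occurs at least once.

This fixes the law of $Z_k$. Choose $M\ge2$ with $\Pr[1+Z_k>M]\le1/4$, and set $A_k=7M$ and $B_k=2MB$. Let $U$ be the closed ball of radius $Ms$ around $\mathbf o$.

*Discs supplied by convexity.* Let $\mathbf y=\pi(\mathbf y)+d\mathbf e\in U$, with $d>0$ and $\|\mathbf e\|=1$. Let $0<\beta\le1$, and let $\mathbf q\in P$ satisfy $\|\mathbf q-\pi(\mathbf y)\|\le6\beta Ms$. Then
$$\mathbf q+(1-\beta)d\mathbf e=(1-\beta)\mathbf y+\beta\mathbf q',\qquad\mathbf q'=\pi(\mathbf y)+\frac{\mathbf q-\pi(\mathbf y)}\beta\in D.$$
So $f\le(1-\beta)f(\mathbf y)+\beta v$ within distance $\beta r$ of that point. For $\mathbf x\in U$ with $f(\mathbf x)>v$, and for $\sigma\le s$, this yields two kinds of discs of codimension $k-1$ in $P+\mathbb R\mathbf e$.

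**(i)** For $0<\rho\le d/4$, take the disc with centre $\pi(\mathbf x)+\rho\mathbf e$ and radius $\rho$. Its points have $\beta\ge1/2$ and $\|\mathbf q-\pi(\mathbf y)\|\le3Ms$. Within distance $r/2$ of it,
$$f\le\max\{v,(f(\mathbf y)+v)/2\}.$$

**(ii)** For $\mathbf y=\mathbf x$ and $d>\sigma$, take the disc with centre $\mathbf x-\frac34\sigma\mathbf e$ and radius $\sigma/4$. Its points have $\beta\ge\sigma/(2d)\ge\sigma/(2Ms)$ and $\|\mathbf q-\pi(\mathbf x)\|\le\sigma/4$. Within distance $r\sigma/(2Ms)$ of it, $f$ is bounded above by a number smaller than $f(\mathbf x)$.

Both margins are at least $B\sigma2^{-\gamma/4}$, as Eq. (9) requires.

*Good generations.* For $\mathbf x\in U$, define the thickness
$$w(\mathbf x)=\max\{\operatorname{dist}(\mathbf y,P):\mathbf y\in U,\ f(\mathbf y)\le f(\mathbf x)\}.$$
It is at least $\operatorname{dist}(\mathbf x,P)$, and it does not increase as $\mathbf x$ improves. A generation that starts with $\mathbf x\notin U$ or $f(\mathbf x)\le v$ is declared *good*. Otherwise there are three cases.

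**(a)** The generation is not the first, and $w\ge2\sigma$. It is good if at least $p\lambda$ offspring are strictly better than $\mathbf x$. If $\operatorname{dist}(\mathbf x,P)>\sigma$, use disc (ii). If not, use disc (i) with $\rho=\sigma/4$ and a point $\mathbf y$ that attains $w(\mathbf x)$. By Eq. (9), each offspring is strictly better with probability at least $2p$.

**(b)** The generation is not the first, and $w\le4\Delta\sigma$. It is good if fewer than $p\lambda$ offspring lie within $4\Delta\sigma$ of $P$. By Eq. (10), each does so with probability at most $p/2$.

**(c)** In all remaining cases, $\operatorname{dist}(\mathbf x,P)\le2\sigma$. Let $\mathbf y^*$ minimise $f$ over the points of $U$ at distance at least $\Delta\sigma$ from $P$. The generation is good if some offspring has $f\le\max\{v,(f(\mathbf y^*)+v)/2\}$. By Eq. (9) and disc (i) with $\mathbf y=\mathbf y^*$ and $\rho=\Delta\sigma/4$, each offspring does so with probability at least $c\delta^N$. After a good generation, the new search point has $f\le v$ or $f<f(\mathbf y^*)$. In the latter case, if it lies in $U$, its thickness is less than $\Delta\sigma$.

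Given the past, every generation is thus bad with probability at most $10^{-4}$. More than $t/4$ of the first $t$ generations are bad with probability at most $2^t10^{-t}$, and these bounds sum to $1/4$. With probability at least $1/2$, therefore, both of the following hold:

- all search points and offspring lie in $U$;
- for every $t$, at most $t/4$ of the first $t$ generations are bad.

Assume this, and suppose that the run ends with $f>v$.

*Potential.* By elitism, $f(\mathbf x)>v$ throughout the run. As $\pi(\mathbf x)\in D$, it follows that $w(\mathbf x)>r$ throughout. With logarithms to base two, let
$$\Psi(w,\sigma)=\log w+\tfrac12\,|\log(w/\sigma)|.$$
This function increases in $\log w$ with slope at least $1/2$. Doubling or halving $\sigma$ changes it by at most $1/2$.

Disregard step 3 for the moment. A bad generation raises $\Psi$ by at most $1/2$. A good generation other than the first lowers it by at least $1/2$:

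- In case (a), $\sigma$ is doubled and does not exceed the old $w$.
- In case (b), every improving offspring is within $w\le4\Delta\sigma$ of $P$. So $\sigma$ is halved, and it does not fall below the old $w$.
- In case (c), $w$ shrinks by a factor of at least four, which outweighs the change in $\sigma$.

The first generation is good. It leaves $w<s/8$ and $\sigma\in\{s/2,2s\}$, and hence $\Psi\le\log s-1$.

We now show by induction that after $t$ generations, $n$ of them bad,
$$\Psi\le\log s+\frac n2-\frac{t-n}2\le\log s-\frac t4. \tag{11}$$
The estimates just made give Eq. (11) for the new thickness and the mutation strength produced by step 2. As $\log w\le\Psi$, this implies $w\le s2^{-t/4}$. Step 3 can therefore only move $\sigma$ towards $w$, and Eq. (11) is preserved.

For $t=\gamma$ we obtain $w\le s2^{-\gamma/4}\le r$, a contradiction. ∎

A disc of codimension $N$ is a single point. Lemma 3 with $k=N$, together with the count of evaluations in Section 5.1, thus gives the main upper bound.

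**Theorem 3** *For every $N$ there are parameters $\lambda_k,\delta_k,p_k$ and constants $B_N,C_N$, depending only on $N$, with the following property. Let $f:\mathbb R^N\to\mathbb R$ be convex and $0<\varepsilon\le1/2$. Suppose that $f\le v$ on a ball of radius $\varepsilon s$ whose centre is within distance $s$ of $\mathbf x_0$. With $\gamma=\lceil4\log_2(B_N/\varepsilon)\rceil$, a run of level $N$ from $(\mathbf x_0,s)$ returns a point with $f\le v$ with probability at least $1/2$. It stores at most $2N$ points and makes at most $C_N\log^N(1/\varepsilon)$ evaluations.*

If $f$ has Lipschitz constant 1 and a minimiser within unit distance, the theorem applies with $s=1$ and $v=\min f+\varepsilon$. On the ellipsoid it applies with a ball of radius $a^{-N}$ and gives $O(\log^N\kappa)$ for $N\ge2$. Both bounds match Section 3.

The theorem also holds for strictly increasing transformations of convex functions, as only comparisons are used. The best of $n$ independent runs fails with probability at most $2^{-n}$.

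## 6 Summary and Conclusions

For isotropic strategies as defined in Section 2.1, and in any fixed dimension $N$, the worst case cost of Lipschitz convex minimisation is
$$\Theta\bigl(\log^N(1/\varepsilon)\bigr).$$
The three groups of strategies compare as follows.

**Strategies with unlimited memory** pay one logarithmic factor per dimension. The effort spent on the steep directions of a nested ridge has to be repeated whenever a flatter direction is explored. No fitness-based choice of parents and step lengths gives a cost polynomial in $N$ and $\log(1/\varepsilon)$.

**Strategies with small memory**, meaning fewer than $\lfloor N/3\rfloor$ points, pay a power of $1/\varepsilon$, and on some quadratics a power of the condition number. In particular, no fixed number of single-parent levels achieves polylogarithmic cost in all dimensions, however long the isolation periods are.

**Hierarchically organised strategies** with $N$ levels are optimal in the class, up to a factor that depends only on $N$. Isolation periods of length proportional to $\log(1/\varepsilon)$ suffice for all convex functions, regardless of the sharpness and orientation of their ridges.

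There are two caveats. First, the results concern high accuracy or severe ill-conditioning relative to the dimension. The constant $C_N$ obtained from the proof grows very quickly, and the strategy of Section 5 is not proposed for practical use. Second, the lower bounds rely on Gaussian mutations and on the absence of recombination and search paths. They say nothing about strategies that use those mechanisms.

It remains open whether recombination among siblings, as in the $(\mu/\mu,\lambda)$-ES, can lower the exponent $N$. The least memory that permits polylogarithmic cost has been located only between $\lfloor N/3\rfloor$ and $2N$. The effects of noise, and the case in which $N$ is large compared with $\log\kappa$, also remain to be studied.
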